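# The Dimension Cost of Projection Heads: Whitening, Topology, and Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear projection head can be fitted to whiten the pullback metric along one prescribed optimization trajectory (Chaudhry, 2026). We determine what it costs for one head to whiten all of them. Consider a normalized head of output width $k\ge3$ whose pullback metric is at most the identity on a ball of radius $R\ge1$. Require its active eigenvalues to be at least $1-\epsilon$ on every gradient trajectory of length less than $R$ from the center. The least backbone dimension that permits this is $\Theta(kR)$ for fixed $\epsilon$, and

$$\Theta\left(R+\frac{\log(1/\epsilon)}{\log\left(e+\log(1/\epsilon)/R\right)}\right)$$

for fixed $k$. The lower bounds hold for heads of any depth and hidden width. The dependence on $R$ comes from the homology of the loop space of the sphere, and the resulting constant $\pi$ is optimal if the backbone may be curved. The dependence on $\epsilon$ comes from a rigidity theorem: whitening forces the active directions along a trajectory to have the sine kernel as their Gram matrix.

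## 1. Introduction

Self-supervised methods pass a backbone representation $z\in\mathbb R^d$ through a projection head, normalize the result, and apply the loss on the unit sphere of $\mathbb R^k$. The backbone is often much wider than the output. SimCLR, for example, uses $d=2048$ and $k=128$ (Chen et al., 2020).

Chaudhry (2026) interprets the head as a preconditioner. Theorem 3.2 of that paper takes one trajectory and produces a nonlinear head whose pullback metric is nearly isotropic on the active subspace along it. Proposition 3.3 excludes global whitening by linear heads when the loss geometry is curved. This leaves a puzzle. The trajectory depends on the targets that training presents, so a useful head should handle every trajectory that might occur. Can a sufficiently expressive head do that?

We show that it can do so only within a range and an accuracy set by the backbone dimension. First, no smooth head on a convex domain keeps its active eigenvalues above $\lambda$ along all trajectories beyond length $\pi\lambda^{-1/2}\lfloor(d-1)/(k-2)\rfloor$. A product of rotations whitens an entire ball of radius proportional to $d/k$, so this order is correct. Second, the whitening error is at least $(cR/n)^{8n}$ with $n$ of order $d/k$. A head built from polynomial rotation fields matches the resulting dimension bound for each fixed $k$.

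### 1.1 Related Work

The qualitative obstruction is classical. A fibration of a contractible space over a sphere has fiber homotopy equivalent to the loop space, whose homology is nonzero in infinitely many degrees (Serre, 1951; Bott and Samelson, 1953). Similar arguments show that robot arms have unavoidable singularities (Gottlieb, 1986; Pavešić, 2017). Le Donne and Pankka (2014) restrict the fundamental groups of closed Lipschitz quotients of $\mathbb R^d$, which gives no restriction on simply connected spheres. These results concern globally defined maps and give neither a radius nor an error bound.

The closest constructions are infinite-dimensional. Terng and Thorbergsson (1995) showed that parallel transport is a Riemannian submersion from a Hilbert space onto a compact Lie group, and hence onto a sphere. In our language, an infinite-dimensional backbone can be whitened exactly. Lebedeva, Petrunin and Zolotov (2019) study such quotients through comparison inequalities, and Petrunin (2025) describes them as limits of multiplication maps on products of groups. Both of our Euclidean heads are finite-dimensional versions of this map. Our contribution is to find how many dimensions such a version needs, and to prove lower bounds that apply to all heads. We know of no earlier bounds of this kind.

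Several other ideas are borrowed. Spaces of broken geodesics come from Morse theory (Milnor, 1963). Trapping a map between two distance functions is the regularity argument of Berestovskii and Guijarro (2000). Exact Riemannian submersions lift geodesics to geodesics (O'Neill, 1967), and our rigidity theorem is a stable, differentiated form of this fact. The sine kernel is the kernel of band-limited functions (Slepian and Pollak, 1961).

## 2. Problem Setup and Notation

Let $k\ge3$, $r=k-1$ and $d\ge r$. Let $S$ be the unit sphere of $\mathbb R^k$, and let $B_R\subset\mathbb R^d$ be the open ball of radius $R$ about the starting point $0$. A *head* is a smooth map $h:B_R\to S$, such as $f/|f|$ for a smooth network $f$ without zeros. Write $J=J_h(z)$ for its Jacobian. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

### 2.1 Motivating Intuition: Cosine Loss with a Linear Head

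Take $h(z)=(p+Wz)/|p+Wz|$ with $|p|=1$ and $WW^\top=I$. All nonzero eigenvalues of $J^\top J$ equal $|p+Wz|^{-2}$, and gradient flow conserves $|p+Wz|$. So this head is perfectly conditioned on its own trajectories, although its Jacobian blows up at distance $1$ from the start. The admissible step size depends on the largest eigenvalue in the surrounding region. We therefore compare the smallest active eigenvalue on trajectories with the largest eigenvalue on the ball.

### 2.2 The Pullback Metric and Uniform Whitening

For the cosine loss at an aligned pair, the pullback metric of Chaudhry (2026) is

$$G(z)=J^\top J .$$

Its rank is at most $r$. Its *active eigenvalues* are $\lambda_1(z)\ge\dots\ge\lambda_r(z)$. The extreme ones are the maximum and minimum of $|J^\top w|^2$ over unit vectors $w\perp h(z)$.

A *trajectory* is a curve with $z(0)=0$ and $\dot z=J^\top\rho(\tau)$, where $\rho$ is piecewise continuous. Gradient flow on the cosine loss with a moving target has this form. Let $\mathcal T_R$ be the union of all trajectories of length less than $R$.

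**Definition 2.1 (Uniform Whitening).** Let $0<\epsilon\le1/2$, and let $h$ satisfy $\lambda_1\le1$ on $B_R$. The head *$\epsilon$-whitens trajectories* if $\lambda_r\ge1-\epsilon$ on $\mathcal T_R$. It *$\epsilon$-whitens the ball* if $\lambda_r\ge1-\epsilon$ on $B_R$. The least $d$ for which such heads exist are denoted $d_{\rm traj}(k,R,\epsilon)$ and $d_{\rm ball}(k,R,\epsilon)$.

Clearly $d_{\rm traj}\le d_{\rm ball}$.

**Theoretical assumptions (informal).** We use only that the head is smooth, normalized, and defined on a convex region. Appendix A explains the role of each condition and states the external results we use. Proofs are in Appendix B.

## 3. Range via Topology: Loop Space Geometry

### 3.1 Arbitrary Heads: A Barrier at Every Depth

The first result allows any Riemannian metric on the backbone space, and hence any fixed preconditioner. Lengths, adjoints and eigenvalues then refer to that metric. Call a metric on a convex open set $U\ni0$ in $\mathbb R^d$ *$R$-complete* if closed metric balls about $0$ of radius less than $R$ are compact. The Euclidean metric on $B_R$ is an example.

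**Theorem 3.1 (Topological Barrier).** *Let $U$ carry an $R$-complete metric, and let $h:U\to S$ be smooth. If $\lambda_r\ge\lambda>0$ on $\mathcal T_R$, then*

$$\sqrt\lambda\,R\le\pi\left\lfloor\frac{d-1}{k-2}\right\rfloor .$$

A well-conditioned head lets the backbone follow any path on the sphere. Each passage from a pole to its antipode involves a choice of meridian, which has $k-2$ parameters. The proof shows that the backbone must retain all of these choices, so every further half turn costs $k-2$ dimensions.

**Proposition 3.2 (Optimality of the Constant).** *For every $R<\pi\lfloor d/(k-1)\rfloor$, there are an $R$-complete metric on $\mathbb R^d$ and a smooth $h:\mathbb R^d\to S$ with $\lambda_1=\dots=\lambda_r=1$ everywhere.*

For $d=2048$ and $k=128$, both integer parts equal $16$. The supremal range over all heads and backbone metrics is then exactly $16\pi$.

### 3.2 Rotation Heads: Whitening a Whole Ball

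The same order of range is attainable with a Euclidean backbone, at every point of the ball.

**Theorem 3.3 (Ball Whitening).** *For $R>0$ and $0<\epsilon\le1/2$,*

$$d_{\rm ball}(k,R,\epsilon)\le\left\lceil\frac R{\sqrt\epsilon}\right\rceil\min\left\{\frac{k(k-1)}2,\ \frac{Ck}{\epsilon^2}\right\}.$$

The head splits $z$ into blocks, turns each block into a rotation, and applies these rotations to a fixed unit vector. By $C^1$ universal approximation (Hornik, 1991), a normalized tanh network with one hidden layer satisfies the same eigenvalue bounds up to an arbitrarily small error.

## 4. Accuracy and the Bandwidth Bottleneck

Proposition 3.2 shows that topology does not limit accuracy. The limit comes from the flatness of the backbone.

### 4.1 Whitening Forces the Sine Kernel

Fix a unit-speed great circle $\gamma$ with $\gamma(0)=h(0)$. Let $E\subset\mathbb R^k$ be the orthogonal complement of its plane, so that $\dim E=k-2$.

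**Theorem 4.1 (Sine Kernel Rigidity).** *Let $R\ge1$ and $\epsilon\le1/100$, and let $h$ $\epsilon$-whiten trajectories. There are continuous odd maps $\varphi_t$, $0\le t\le R/4$, from the unit sphere of $E$ to $\mathbb R^d$, such that $1\le|\varphi_t|\le1+\epsilon$ and*

$$\big|(t-s)\langle\varphi_s(a),\varphi_t(b)\rangle-\sin(t-s)\langle a,b\rangle\big|\le CR^4\epsilon^{1/4}$$

*for all $s,t$ and all unit vectors $a,b\in E$.*

Here $\varphi_t(a)$ is an averaged backbone direction that moves the output from $\gamma(t)$ toward $a$. No bound on the second derivatives of $h$ is assumed. The kernel $\sin(t-s)/(t-s)$ has infinite rank, so a finite-dimensional backbone can only approximate it.

**Theorem 4.2 (Accuracy Floor).** *Let $R\ge1$, and let $h$ $\epsilon$-whiten trajectories. For every integer $n\ge R$ with $n(k-2)>d$,*

$$\epsilon\ge\left(\frac{cR}{n}\right)^{8n}.$$

### 4.2 Polynomial Heads and the Dimension Law

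Identify $z$ with a polynomial $z(t)$ of degree less than $N$ whose values are skew-symmetric $k\times k$ matrices. Give it the norm $|z|^2=\frac12\int_0^1\|z(t)\|_F^2\,dt$. Then $d=Nk(k-1)/2$. Fix $p\in S$ and define

$$g_z'(t)=z(t)g_z(t),\qquad g_z(0)=I,\qquad h(z)=g_z(1)p. \tag{1}$$

**Theorem 4.3 (Factorial Accuracy).** *If $e^{8R}(4R)^N/N!\le\sqrt\epsilon$ and $\epsilon\le1/2$, then the head (1) $\epsilon$-whitens trajectories on $B_R$.*

Without the restriction on degree, all trajectories would stay among band-limited functions of $t$. Polynomials approximate such functions at a factorial rate.

**Corollary 4.4 (Dimension Law).** *Let $k\ge3$, $R\ge1$ and $0<\epsilon\le1/2$, and put*

$$\nu=R+\frac{\log(1/\epsilon)}{\log\left(e+\log(1/\epsilon)/R\right)}.$$

*Then*

$$ck\nu\le d_{\rm traj}\le Ck^2\nu,\qquad ckR\le d_{\rm traj}\le d_{\rm ball}\le CkR\,\epsilon^{-5/2}.$$

## 5. Discussion and Conclusion

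Trajectory whitening extends from one trajectory to all of them, and Corollary 4.4 gives the cost. Nonlinearity moves the barrier for linear heads out to a radius of order $d/k$, and no depth moves it further. These are worst-case statements, like the theorem they extend. They do not say that training encounters a bad trajectory, and they do not exclude good conditioning on most of a data distribution.

**Future work.** Two quantities remain undetermined. When $k$ grows and $\epsilon$ shrinks together, our bounds on $d_{\rm traj}$ differ by up to a factor of order $k$. For the whole ball and fixed $k,R$, the dependence on accuracy lies between $\log(1/\epsilon)/\log\log(1/\epsilon)$ and $\epsilon^{-1/2}$.

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## Appendix A. Discussion on Theoretical Assumptions

### A.1 Role of the Assumptions

**Widths.** For $k=2$, the head $(\cos z_1,\sin z_1)$ whitens all of $\mathbb R^d$. For $k\ge2d$, a product of circles gives $G=I$ everywhere. Our results concern $3\le k\le d+1$.

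**Domain.** The example in Section 2.1 shows that no lower bound can follow from the behavior of $h$ on trajectories alone. Away from trajectories, Theorem 3.1 needs only that $h$ is defined on a convex set. Theorems 4.1 and 4.2 also use $\lambda_1\le1$ there.

**Loss.** If a loss has Hessian at most $\Lambda$ on the tangent spaces of $S$, its pullback metric is at most $\Lambda J^\top J$. Theorem 3.1 then applies to that metric, with $\lambda/\Lambda$ in place of $\lambda$.

### A.2 External Results

Besides the Borsuk–Ulam theorem and standard facts about differential equations and homology, we use two results.

1. **Bott and Samelson (1953).** For $r\ge2$, the ring $H_*(\Omega S^r;\mathbb Z/2)$, with the product induced by concatenating loops, is a polynomial ring on one generator of degree $r-1$.

2. **Matrix deviation inequality** (Vershynin, 2018, Theorem 9.1.1). Let $\Gamma$ be a $D\times n$ standard Gaussian matrix, $g$ a standard Gaussian vector in $\mathbb R^n$, and $T\subset\mathbb R^n$ bounded. Then
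$$\mathbb E\sup_{y\in T}\big||\Gamma y|-\sqrt D|y|\big|\le C\,\mathbb E\sup_{y\in T}|\langle g,y\rangle|.$$

## Appendix B. Proofs of Results

On the space $\mathfrak{so}(k)$ of skew-symmetric matrices, use the inner product $\langle X,Y\rangle=\frac12\operatorname{tr}X^\top Y$. Write $\|\cdot\|$ for operator norms and $w\wedge u=wu^\top-uw^\top$. Then $\|X\|\le|X|$ and $\langle X,w\wedge u\rangle=\langle Xu,w\rangle$. For orthonormal $u,w$ we have $|w\wedge u|=1$.

**Lemma B.1 (Path Lifting).** *Under the hypotheses of Theorem 3.1, every piecewise smooth path $c$ in $S$ that starts at $h(0)$ and has length $\ell<\sqrt\lambda R$ is the image of a trajectory $z$ with $|\dot z|\le|\dot c|/\sqrt\lambda$. This lift solves $\dot z=J^+\dot c$, where $J^+$ is the pseudoinverse.*

*Proof.* The pseudoinverse is smooth on the open set where $J$ has rank $r$, and its range is that of $J^\top$. Solve the equation on this set. Both $h\circ z$ and $c$ solve $\dot y=(I-yy^\top)\dot c$, so they agree.

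While its length is less than $R$, the solution lies in $\mathcal T_R$ and obeys the speed bound. Its length therefore never exceeds $\ell/\sqrt\lambda<R$. It stays in the intersection of $\{\lambda_r\ge\lambda\}$ with a compact ball, so it exists for the whole time interval. ∎

As solutions of this equation, lifts are unique, are reversed when the path is reversed, and depend continuously on the parameters in the families below.

### B.1 Proof of Theorem 3.1 (Topological Barrier)

Put $m=\lfloor(d-1)/(r-1)\rfloor\ge1$. Since $(m+1)(r-1)>d-1$, we have

$$m(r-1)>d-r. \tag{2}$$

Suppose that $\sqrt\lambda R>\pi m$. Let $p=h(0)$ and $q=(-1)^mp$. Let $\Sigma\cong S^{r-1}$ be the unit sphere of $p^\perp$. For $a=(a_1,\dots,a_m)\in\Sigma^m$, define

$$c_a(t)=\cos(t)\,p+\sin(t)\,a_j,\qquad (j-1)\pi\le t\le j\pi .$$

This gives a map $c$ from $\Sigma^m$ to the space $\Omega(p,q)$ of paths in $S$ from $p$ to $q$. We compute the mod 2 homology class $c_*[\Sigma^m]$ in two ways.

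**The class is nonzero.** Fix a meridian $\mu$ from $p$ to $-p$, and let $\bar\mu$ be its reverse. At each interior visit of $c_a$ to $-p$, insert $\bar\mu$ followed by $\mu$. This changes $c$ by a homotopy. If $m$ is odd, also append $\bar\mu$, which is a homotopy equivalence $\Omega(p,q)\to\Omega S$.

The result is a concatenation of $m$ loops, of which the $j$th depends only on $a_j$. As $a_j$ varies, this loop sweeps out $S$ with degree $\pm1$. It therefore generates $\pi_{r-1}(\Omega S)\cong\pi_r(S)$, and by the Hurewicz theorem it represents the generator $x$ of $H_{r-1}(\Omega S;\mathbb Z/2)$. Thus $c_*[\Sigma^m]$ corresponds to $x^m$, which is nonzero by Bott–Samelson.

**The class is zero.** Each $c_a$ has length $\pi m$, so it has a lift $z_a$. The endpoint $z_a(\pi m)$ lies in

$$F=\{z\in U: h(z)=q,\ \operatorname{rank}J=r\},$$

which is a manifold of dimension $d-r$. Since $U$ is convex, the paths

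$$t\mapsto h\Big((1-s)z_a(t)+\frac{st}{\pi m}z_a(\pi m)\Big),\qquad 0\le s\le1,$$

are defined and form a homotopy in $\Omega(p,q)$. At $s=0$ we obtain $c$. At $s=1$ the path is a continuous function of $z_a(\pi m)$ alone. Hence $c$ factors through $F$ up to homotopy. By (2), $H_{m(r-1)}(F;\mathbb Z/2)=0$, so $c_*[\Sigma^m]=0$. This is a contradiction. ∎

### B.2 Proof of Proposition 3.2 (Optimality of the Constant)

Let $m=\lfloor d/r\rfloor$. By taking a product with a Euclidean factor, we may assume $d=mr$.

**Broken geodesics.** Fix $p_0\in S$, and set

$$M=\{(p_1,\dots,p_m)\in S\times\dots\times S:\ p_j\ne-p_{j-1}\text{ for all }j\},\qquad h=p_m .$$

The map $h$ is a submersion. Stereographic projection identifies the choices of $p_j$ with $T_{p_{j-1}}S$. So $M$ is an iterated vector bundle over a point, and it is diffeomorphic to $\mathbb R^{mr}$. Take $(p_0,\dots,p_0)$ as the origin.

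Let $\ell_j$ be the spherical distance from $p_{j-1}$ to $p_j$, and define

$$\psi(\ell)=\tan^2(\ell/2),\qquad \mathcal E=\frac1m\sum_j\psi(\ell_j),\qquad \chi(u)=2m\arctan\sqrt u .$$

The function $\mathcal E$ is smooth and proper on $M$. Also $\psi'$ is strictly increasing, $\chi'$ is strictly decreasing, and $\chi(\psi(\ell))=m\ell$. Choose $\delta>0$ with $R+\chi(\delta)<\pi m$, and put $f=\chi(\mathcal E+\delta)$. The sets $\{f\le u\}$ with $u<\pi m$ are compact.

**Choice of active subspaces.** We claim that at each point, $dh$ has a right inverse $L$ with $\|df\circ L\|<1$. If $df$ does not vanish on $\ker dh$, choose $L$ with range in $\ker df$.

Otherwise, the gradient of $\mathcal E$ in $p_j$ vanishes for each $j<m$. Comparing the norms of its two terms gives $\psi'(\ell_j)=\psi'(\ell_{j+1})$. So all the $\ell_j$ equal one number $\ell$, and every right inverse satisfies

$$\|df\circ L\|=\frac1m\chi'(\psi(\ell)+\delta)\,\psi'(\ell)<1 .$$

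The inequality holds because $\chi'(\psi(\ell))\psi'(\ell)=m$ for $\ell>0$, and $\psi'(0)=0$. The condition on $L$ is open and convex, so a partition of unity gives a smooth global choice.

**The metric.** Declare $L$ to be isometric, with range orthogonal to $\ker dh$. Then all active eigenvalues equal $1$. On $\ker dh$, take any metric and multiply it by

$$1+\frac{\|df|_{\ker dh}\|^2}{1-\|df\circ L\|^2}.$$

Now $|df|\le1$ everywhere. A closed ball about the origin of radius less than $R$ lies in $\{f\le\chi(\delta)+R\}$, so it is compact. ∎

### B.3 Proof of Theorem 3.3 (Ball Whitening)

**One block.** Put $\eta=\epsilon/3$. We need a linear map $A:\mathbb R^D\to\mathfrak{so}(k)$ such that

$$1-\eta\le|A^\top(w\wedge u)|\le1\quad\text{for all orthonormal }u,w. \tag{3}$$

For $D=k(k-1)/2$, any linear isometry works.

Alternatively, apply the matrix deviation inequality to the set of all such $w\wedge u$. Its right side is a constant times the expected operator norm of a Gaussian skew-symmetric matrix, which is $O(\sqrt k)$. For $D=\lceil Ck/\eta^2\rceil$, some $\Gamma$ therefore has $|\Gamma(w\wedge u)|/\sqrt D\in[1-\eta/2,1+\eta/2]$ for all pairs. Then $A^\top=\Gamma/((1+\eta/2)\sqrt D)$ satisfies (3).

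In both cases, (3) implies $\|A(x)\|\le|x|$.

**The head.** Let $m=\lceil R/\sqrt\epsilon\rceil$ and $z=(x_1,\dots,x_m)\in(\mathbb R^D)^m$. With $X_j=A(x_j)/\sqrt m$ and $p\in S$, define

$$h(z)=e^{X_1}\cdots e^{X_m}p .$$

Fix a unit vector $w\perp h(z)$. The vectors

$$u_j=e^{X_j/2}e^{X_{j+1}}\cdots e^{X_m}p,\qquad w_j=\big(e^{X_1}\cdots e^{X_{j-1}}e^{X_j/2}\big)^\top w$$

are orthonormal. The formula for the derivative of the matrix exponential gives

$$\langle w,J\xi\rangle=\frac1{\sqrt m}\sum_j\alpha_j(\xi_j),\qquad \alpha_j(v)=\int_{-1/2}^{1/2}\big\langle e^{sX_j}A(v)e^{-sX_j}u_j,w_j\big\rangle\,ds .$$

Hence $|J^\top w|^2=\frac1m\sum_j\|\alpha_j\|^2$.

By (3), the integrand is a functional of $v$ with norm at most $1$. So $\|\alpha_j\|\le1$, and $\lambda_1\le1$.

At $s=0$, the integrand has norm at least $1-\eta$. Its second derivative in $s$ has norm at most $4\|X_j\|^2$, and its linear Taylor term integrates to zero. Thus

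$$\|\alpha_j\|\ge1-\eta-\frac{\|X_j\|^2}{6}\ge1-\eta-\frac{|x_j|^2}{6m}.$$

For $|z|\le R$, it follows that

$$|J^\top w|\ge\frac1m\sum_j\|\alpha_j\|\ge1-\eta-\frac{R^2}{6m^2}\ge1-\frac\epsilon2 .$$

Therefore $\lambda_r\ge1-\epsilon$. ∎

### B.4 Proof of Theorem 4.1 (Sine Kernel Rigidity)

Since $B_R$ is convex and $\lambda_1\le1$, the head is $1$-Lipschitz for the spherical distance. By Lemma B.1, unit-speed paths from $h(0)$ of length at most $R/2$ have lifts of speed at most $(1-\epsilon)^{-1/2}\le1+\epsilon$.

Put $\ell=1/8$. Call $y$ *accessible* if it is the endpoint of the lift of a path of length at most $R/4$. Let $y$ be accessible and let $W\perp h(y)$ be a unit vector. Continuing the path in either direction gives a lift $y_W(u)$, $|u|\le\ell$, of $\cos(u)h(y)+\sin(u)W$, with $y_W(0)=y$. Define

$$V(y,W)=\frac{y_W(\ell)-y_W(-\ell)}{2\ell}.$$

This is continuous and odd in $W$. The Lipschitz and speed bounds give $1\le|V|\le1+\epsilon$.

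**Lifted geodesics are nearly straight.** The mean of $\dot y_W$ is $V$. So the mean of $|\dot y_W-V|^2$ is at most $(1+\epsilon)^2-1\le3\epsilon$, and

$$y_W(u)=y+uV+O(\sqrt\epsilon),\qquad |u|\le\ell. \tag{4}$$

Now let $y(u)$, $0\le u\le u_0\le R/4$, be a lift of a unit-speed geodesic that consists of accessible points. Let $V(u)$ be the value of $V$ at $y(u)$ in the direction of that geodesic. Applying (4) from both ends of an interval of length $\ell$ gives $V(u+\ell)=V(u)+O(\sqrt\epsilon)$. Summing over $O(R)$ intervals gives

$$y(u)=y(0)+uV(0)+O(R^2\sqrt\epsilon). \tag{5}$$

**The vector $V$ acts as a gradient.** We claim that whenever $y+\xi\in B_R$,

$$\langle h(y+\xi),W\rangle=\langle\xi,V(y,W)\rangle+O(\epsilon+|\xi|^2). \tag{6}$$

This is immediate for $|\xi|\ge1$, so let $|\xi|\le1$. Put $y^\pm=y_W(\pm\ell)$. We have $\ell\le|y^\pm-y|\le(1+\epsilon)\ell$. Together with (4), this gives

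$$|y+\xi-y^\pm|^2=\ell^2\mp2\ell\langle\xi,V\rangle+O(\epsilon+|\xi|^2).$$

These distances are less than $\pi$. By the Lipschitz bound and a Taylor expansion of the smooth function $s\mapsto\cos\sqrt s$,

$$\langle h(y+\xi),h(y^\pm)\rangle\ge\cos|y+\xi-y^\pm|=\cos\ell\pm\sin\ell\,\langle\xi,V\rangle+O(\epsilon+|\xi|^2).$$

Since $h(y^\pm)=\cos\ell\,h(y)\pm\sin\ell\,W$, the left side is at most $\cos\ell\pm\sin\ell\,\langle h(y+\xi),W\rangle$. The two choices of sign prove (6).

The left side of (6) is linear in $W$, and every $\xi$ with $|\xi|=\sqrt\epsilon$ is allowed. Hence, for orthonormal $W_1,W_2\perp h(y)$ and any $\delta$,

$$V(y,\cos\delta\,W_1+\sin\delta\,W_2)=\cos\delta\,V(y,W_1)+\sin\delta\,V(y,W_2)+O(\sqrt\epsilon). \tag{7}$$

**Comparing two geodesics.** Let $x(t)$ be the lift of $\gamma$, and set $\varphi_t(a)=V(x(t),a)$. By symmetry we may assume $s<t$. Put $\delta=\epsilon^{1/4}$.

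Starting at $x(s)$, lift the geodesic of length $t-s$ with initial velocity $\cos\delta\,\gamma'(s)+\sin\delta\,a$. All its points are accessible. Write its endpoint as $x(t)+\xi$. Apply (5) to this lift and to $x$, and then use (7) and $1-\cos\delta\le\sqrt\epsilon$. We obtain

$$\xi=(t-s)\sin\delta\,\varphi_s(a)+O(R^2\sqrt\epsilon),\qquad |\xi|^2=O(R^4\sqrt\epsilon).$$

On the sphere, $\langle h(x(t)+\xi),b\rangle=\sin(t-s)\sin\delta\,\langle a,b\rangle$. So (6), with $y=x(t)$ and $W=b$, gives

$$\sin(t-s)\sin\delta\,\langle a,b\rangle=(t-s)\sin\delta\,\langle\varphi_s(a),\varphi_t(b)\rangle+O(R^4\sqrt\epsilon).$$

Dividing by $\sin\delta\ge\epsilon^{1/4}/2$ completes the proof. ∎

### B.5 Proof of Theorem 4.2 (Accuracy Floor)

We may assume $\epsilon\le1/100$, since otherwise the claim holds for small $c$. Put $\Delta=R/(4n)\le1/4$ and $t_j=j\Delta$ for $1\le j\le n$. Let $K_{ij}=\sin(t_i-t_j)/(t_i-t_j)$, with $K_{ii}=1$.

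**A small backbone forces a small eigenvalue.** Extend each $\varphi_t$ to $E$ by homogeneity of degree one. The map $(a_1,\dots,a_n)\mapsto\sum_j\varphi_{t_j}(a_j)$ is continuous and odd, and $\dim E^n=n(k-2)>d$. By Borsuk–Ulam, it vanishes at a point with $\sum_j|a_j|^2=1$.

Theorem 4.1 and $R\le n$ give, for all $i,j$,

$$\langle\varphi_{t_i}(a_i),\varphi_{t_j}(a_j)\rangle=K_{ij}\langle a_i,a_j\rangle+O(n^4\epsilon^{1/4})|a_i||a_j| .$$

The left sides sum to zero, and $(\sum_j|a_j|)^2\le n$. Therefore

$$\lambda_{\min}(K)\le Cn^5\epsilon^{1/4}. \tag{8}$$

**The eigenvalue cannot be too small.** Let $v\in\mathbb R^n$ be a unit vector, and put $P(\zeta)=\sum_jv_j\zeta^{j-1}$. Then

$$v^\top Kv=\frac1{2\Delta}\int_{-\Delta}^{\Delta}|P(e^{\mathrm i\theta})|^2\,d\theta .$$

By averaging over shifts, this arc contains points $\zeta_0,\dots,\zeta_{n-1}$, at angular spacing $2\Delta/n$, such that $\sum_l|P(\zeta_l)|^2\le n\,v^\top Kv$. They satisfy $|\zeta_l-\zeta_{l'}|\ge\Delta|l-l'|/n$. Parseval's identity and Lagrange interpolation now give

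$$1\le\max_{|\zeta|=1}|P(\zeta)|\le\sqrt{n\,v^\top Kv}\ \sum_{l=0}^{n-1}\frac{(2n/\Delta)^{n-1}}{l!\,(n-1-l)!}\le\sqrt{n\,v^\top Kv}\,\Big(\frac{4e}{\Delta}\Big)^{n-1}.$$

The last step uses $n^{n-1}/(n-1)!\le e^{n-1}$. Hence

$$\lambda_{\min}(K)\ge\frac1n\Big(\frac R{16en}\Big)^{2n}.$$

Combine this with (8), and absorb the factor $Cn^6$ into the base of the power. This gives $\epsilon^{1/4}\ge(cR/n)^{2n}$. ∎

### B.6 Proof of Theorem 4.3 (Factorial Accuracy)

Let $H=L^2([0,1];\mathfrak{so}(k))$, and let $P$ be the orthogonal projection onto the polynomials of degree less than $N$. Equation (1) defines $g_z(t)\in SO(k)$ for every $z\in H$. Define a linear isometry $L_z:p^\perp\to H$ by

$$(L_zb)(t)=g_z(t)\,(b\wedge p)\,g_z(t)^\top .$$

**The Jacobian.** The derivative of $g_z(1)$ in the direction $\xi$ is $g_z(1)\int_0^1g_z^\top\xi\,g_z\,dt$. For $w\perp h(z)$, put $b=g_z(1)^\top w\in p^\perp$. Then $J^\top w=PL_zb$. Consequently,

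$$\lambda_1\le1,\qquad \lambda_r\ge1-\|(I-P)L_z\|^2. \tag{9}$$

Also $(g_y^\top g_z)'=g_y^\top(z-y)g_z$, so $\|g_z(t)-g_y(t)\|\le|z-y|$. It follows that

$$\|L_z-L_y\|\le2|z-y|. \tag{10}$$

A trajectory has the form $\dot z=PL_zb(\tau)$ with $b(\tau)\in p^\perp$. Put $s(\tau)=\int_0^\tau|b|$. For now, consider only times at which $s\le2R$.

**The untruncated flow is band-limited.** Define $Q(t,\tau)\in SO(k)$ by

$$\partial_\tau Q=t\,Q\,(b(\tau)\wedge p),\qquad Q(t,0)=I,$$

and let $y(\tau)=(\partial_tQ)Q^\top\in H$. Since $Q(0,\tau)=I$, we have $g_{y(\tau)}=Q(\cdot,\tau)$. Moreover $y(0)=0$, and

$$\dot y=Q\,\partial_t\big(Q^\top\partial_\tau Q\big)\,Q^\top=L_yb .$$

Iterating the equation for $Q$ gives $Q=\sum_jt^jQ_j$ with $\|Q_j\|\le s^j/j!$. For a unit vector $b'\in p^\perp$, the coefficient of $t^j$ in $L_yb'=Q(b'\wedge p)Q^\top$ therefore has norm at most $(2s)^j/j!$. Truncating this series shows that

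$$\|(I-P)L_y\|\le\sum_{j\ge N}\frac{(4R)^j}{j!}\le\theta,\qquad \theta:=e^{4R}\frac{(4R)^N}{N!}. \tag{11}$$

**The truncated flow stays close.** We have $\dot z-\dot y=P(L_z-L_y)b-(I-P)L_yb$. By (10) and (11),

$$|\dot z-\dot y|\le|b|\,\big(2|z-y|+\theta\big).$$

Grönwall's inequality gives $2|z-y|+\theta\le\theta e^{2s}$. Using (10) and (11) again,

$$\|(I-P)L_z\|\le2|z-y|+\theta\le\theta e^{4R}\le\sqrt\epsilon .$$

By (9), $\lambda_r\ge1-\epsilon$ as long as $s\le2R$. During that time $|\dot z|\ge|b|/\sqrt2$, so a trajectory of length less than $R$ never reaches $s=2R$. The bound therefore holds on all of $\mathcal T_R$. ∎

### B.7 Proof of Corollary 4.4 (Dimension Law)

Let a head on $B_R\subset\mathbb R^d$ $\epsilon$-whiten trajectories, and put $\mu=d/(k-2)\ge1$. Theorem 3.1 with $\lambda=1/2$ gives $R\le5\mu$. Since $k-2\ge k/3$, this and Theorem 3.3 prove the second chain of inequalities.

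For the first chain, put $x=\log(1/\epsilon)/R$ and $y=\nu/R=1+x/\log(e+x)$. Since $\max\{1,c\sqrt{1+x}\}\le y\le1+x$, the quantities $\log(ey)$ and $\log(e+x)$ agree up to constant factors. Hence

$$c(1+x)\le y\log(ey)\le C(1+x). \tag{12}$$

**Lower bound.** Apply Theorem 4.2 with $n=\lceil5\mu\rceil$, and put $y'=n/R\ge1$. It gives $x\le8y'\log(y'/c)$. By (12), $y\log(ey)\le Cy'\log(ey')$, so $y\le Cy'$. Thus $\nu\le Cn\le Cd/k$.

**Upper bound.** Let $N=\lceil A\nu\rceil$ for a constant $A\ge4e^2$. By $N!\ge(N/e)^N$ and (12),

$$\frac{(4R)^N}{N!}\le(ey)^{-N}\le\exp\big(-cA\,(R+\log(1/\epsilon))\big).$$

For a large absolute constant $A$, this is at most $e^{-8R}\sqrt\epsilon$. Theorem 4.3 then gives $d_{\rm traj}\le Nk(k-1)/2\le Ck^2\nu$. ∎
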